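# Minibatch Stein Variational Gradient Descent Collapses: Logarithmic Accuracy and the Need for Injected Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) is often run with a constant step size $h$ and one minibatch shared by all particles. We prove that this scheme has an error that no number of particles removes. With a Gaussian kernel of any bandwidth and small $h$, a particle distribution that is at rest from epoch to epoch is singular, in every dimension. On the line, almost all of its mass lies on $O(\log(1/h))$ points, and its 1-Wasserstein error is at least of order $1/\log(1/h)$. In every dimension, no error bound polynomial in $h$ holds at rest for a class of exponential-family posteriors. For wide kernels we prove collapse along the trajectory itself: onto two points for strongly log-concave targets on the line, and onto a sphere for a Gaussian target in any dimension. With the same minibatches and strongly convex energies, stochastic particle-optimization sampling (SPOS) has step-size error $O(\sqrt h)$. This separates SPOS exponentially from every run of minibatch SVGD on the line that comes to rest.

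## 1 Introduction

SVGD (Liu and Wang, 2016) approximates a posterior by $M$ interacting particles. With exact gradients, its kernel Stein discrepancy (KSD) decays at polynomial rates, both in the population limit (Korba et al., 2020) and for finite $M$ (Banerjee et al., 2025; Liu et al., 2026). On large data sets the gradient is estimated from a minibatch. By analogy with stochastic gradient MCMC, one expects this to add an error polynomial in the step size.

Zhang et al. (2020) raised two concerns about particle methods: the particles may collapse, and adding particles need not help. They proposed SPOS, which adds a Langevin step to SVGD. Their analysis does not give a lower bound for SVGD. The collapse estimate uses an attractive sign for the kernel force, and the second concern rests on an upper bound that grows with $M$. Later work on SPOS (Priser et al., 2024; Banerjee and Kim, 2026) establishes convergence with exact gradients. Thus it has remained unclear how much the injected noise is needed in the minibatch setting for which it was designed.

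**Our contributions.** We show that shared minibatches make both concerns real.

*i)* At every bandwidth and in every dimension, the rest states of minibatch SVGD are singular, even as $M\to\infty$ (Theorem 1).

*ii)* Our main results quantify this. On the line, a rest state has essentially $O(\log(1/h))$ distinct particles and error at least $c/\log(1/h)$ (Theorem 2). In every dimension, additive gradient noise rules out a polynomial rate whenever the target density is not entire (Theorem 4).

*iii)* For wide kernels we prove that collapse occurs, without assuming that the particles come to rest (Theorems 5 and 6).

*iv)* A standard coupling gives SPOS a polynomial rate with the same minibatches (Theorem 7).

Proofs and a comparison with related work are in the Supplementary Material (SM).

## 2 Preliminaries

**Notation.** We write $\ell=\log(1/h)$. Positive constants $c,C$ may change from line to line and never depend on $M$. The set $\mathcal P_\Lambda$ consists of the probability measures on $\mathbb R^d$ with $\int|\theta|\,d\mu\le\Lambda$. All probability measures below have a finite first moment, and $W_p$ is the $p$-Wasserstein distance.

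### 2.1 Minibatch gradients

The target is $\pi\propto e^{-U}$, and $F=\nabla U$. There are $n$ minibatches. The $q$-th gives the estimate $G_q=\nabla V_q$, with $F=\frac1n\sum_qG_q$. Iteration $k$ uses batch $q_k$, and the iterations are grouped into *epochs* of length $n$. The order is *cyclic* if every epoch uses $1,\dots,n$, *reshuffled* if every epoch uses some permutation of the batches, and *i.i.d.* if the $q_k$ are independent and uniform.

### 2.2 Stein variational gradient descent

Let $K(\theta)=e^{-|\theta|^2/\eta^2}$ and $\delta=\eta^{-2}$. Define
$$v[G,\mu](x)=-\int\big(K(x-y)G(y)+\nabla K(x-y)\big)\,\mu(dy).$$
With $\mu_k$ the empirical measure of the particles, minibatch SVGD is
$$\theta^{(i)}_{k+1}=\theta^{(i)}_k+h\,v[G_{q_k},\mu_k](\theta^{(i)}_k).\tag{1}$$
Since $v[F,\pi]=0$, the target is an exact fixed point of full-batch SVGD for every $h$.

### 2.3 Stochastic particle-optimization sampling

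For $\beta>0$ and independent standard Gaussians $\xi_k^{(i)}$, SPOS is
$$\theta^{(i)}_{k+1}=\theta^{(i)}_k+h\,v[G_{q_k},\mu_k](\theta^{(i)}_k)-h\beta^{-1}G_{q_k}(\theta_k^{(i)})+\sqrt{2h\beta^{-1}}\,\xi^{(i)}_k.\tag{2}$$

## 3 A Pitfall of Minibatch SVGD at Every Bandwidth

**Assumption 1.**

- 1.1 Each $G_q$ is $L$-Lipschitz.
- 1.2 There are $m,m'>0$ with $G_q(\theta)\cdot\theta\ge m|\theta|^2-m'$ for all $q,\theta$.
- 1.3 The $G_q$ are not all equal.

No convexity is assumed, and the gradient noise may be arbitrarily weak. In this section $\eta>0$ is arbitrary and fixed. Constants may depend on $\eta$, $d$ and $(G_q)_{q\le n}$, but not on $h$.

### 3.1 Basic setup

Starting from any measure $\nu_0=\mu$, one epoch is
$$v_k=v[G_k,\nu_{k-1}],\qquad T_k=\mathrm{id}+hv_k,\qquad \nu_k=(T_k)_\#\nu_{k-1},\qquad k=1,\dots,n.$$
The epoch map and the mean displacement are
$$\Psi=T_n\circ\dots\circ T_1,\qquad \mathcal D(\mu)=\int|\Psi(x)-x|\,\mu(dx).$$
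We call $\mu$ a *rest state* if $\mathcal D(\mu)=0$. A cyclic run *comes to rest* if $\mathcal D(\mu_{jn})\to0$ as $j\to\infty$. This holds whenever the particles converge along the ends of epochs.

### 3.2 Rest states are singular

**Theorem 1.** *Under Assumption 1, for each $\Lambda$ there is $h_0>0$ such that the following holds for $h\le h_0$. If $\mu^{(j)}\in\mathcal P_\Lambda$ converge weakly to $\mu$ and $\mathcal D(\mu^{(j)})\to0$, then $\mu$ is supported on the zero set of a nonzero real-analytic map. In particular, $\mu$ and $\pi$ are mutually singular.*

The number of particles may grow with $j$. The idea is that a rest state of full dimension would force $\Psi=\mathrm{id}$ on $\mathbb C^d$. Every step would then preserve volume, and steps with different minibatches cannot all do so.

### 3.3 Lower bounds on the error

**Theorem 2 (One dimension).** *Let $d=1$ and let Assumption 1 hold.*

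*(a) There are $A,c,h_0>0$ such that, for $h\le h_0$, every $\mu$ with $\mathcal D(\mu)\le\ell^{-A\ell}$ satisfies*
$$W_1(\mu,\pi)\ge\frac{c}{\log(1/h)}.$$

*(b) For each $\Lambda$ there are $c,C,h_0>0$ such that, for $h\le h_0$, every rest state in $\mathcal P_\Lambda$ puts mass at least $1-Ch^c$ on at most $C\log(1/h)$ points.*

A power of $\log(1/h)$ is the correct count for rest states whose atoms do not repel nearby points.

**Proposition 3.** *In the setting of Theorem 2(b), suppose also that $\Psi'\le1$ on the support of $\mu$. Then $\mathrm{KSD}^2(\mu)\le Ch$ and*
$$c\sqrt\ell\le\Big(\sum_x\mu(\{x\})^2\Big)^{-1}\le C\ell.$$

So a KSD bound polynomial in $h$ does not detect the collapse. In higher dimensions we use a structural assumption on the noise.

**Assumption 2.** $G_q=F+\zeta_q$, where the constant vectors $\zeta_q$ span $\mathbb R^d$.

Minibatch noise is additive in every exponential family written in natural parameters. We measure the fine structure of the target by
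$$\varrho(h)=\max_{|\omega|^2=6\delta\ell}\Big|\int K(\theta)e^{i\omega\cdot\theta}\,\pi(d\theta)\Big|.$$

**Theorem 4 (Any dimension).** *Under Assumptions 1 and 2, there are $A,c,h_0>0$ such that, for $h\le h_0$,*
$$\mathcal E(h):=\inf_{\mathcal D(\mu)\le\ell^{-A\ell}}W_1(\mu,\pi)\ \ge\ c\min\Big\{\ell^{-2d-2},\ \frac{\varrho(h)-h^{1/3}}{\sqrt\ell}\Big\}.$$
*If the density of $\pi$ does not extend to an entire function, then $\limsup_{h\to0}h^{-\alpha}\mathcal E(h)=\infty$ for every $\alpha>0$. If it is not $C^\infty$, then $\mathcal E(h)\ge\ell^{-p}$ for some $p$ along a sequence $h\to0$.*

**Remark 1.** *i)* The posterior of a categorical model, with a Gaussian prior on its natural parameters, has complex poles. Hence it admits no polynomial rate when its batch noise spans $\mathbb R^d$. *ii)* Theorems 2(a) and 4 hold at every epoch of every run: either the particles still move by more than $\ell^{-A\ell}$ on average, or the lower bound applies. We do not prove that every run comes to rest. *iii)* The constants come from compactness arguments and are not explicit in $n$.

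## 4 Non-Asymptotic Analysis of the Trajectories

We now follow the particles from their initialization. For SVGD we take the bandwidth large, which is the regime of the pitfall proposed by Zhang et al. (2020). In Theorems 5 and 6 the step size is fixed. Constants may depend on $h$, $R_0$ and $(G_q)$, but not on $\eta$.

**Assumption 3.**

- 3.1 $(G_q(\theta)-G_q(\theta'))\cdot(\theta-\theta')\ge m|\theta-\theta'|^2$ for all $q,\theta,\theta'$.
- 3.2 $\inf_\nu\max_q|\int G_q\,d\nu|>0$, where $\nu$ ranges over probability measures.

Assumption 3.2 holds for any nonzero additive noise. On the line it holds whenever $\inf(G_1-G_2)>0$.

### 4.1 Collapse onto two points

**Theorem 5.** *Let $d=1$, let Assumptions 1 and 3 hold, and fix $0<h\le1/L$. Start from $-R_0\le\theta_0^{(1)}<\dots<\theta_0^{(M)}\le R_0$, with empirical variance at least $1/R_0$. For $\eta\ge\eta_0$ and cyclic or reshuffled order, the particles of (1) keep their order and stay in $[-C,C]$. For all $i<j$,*
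$$\sum_{k\ge0}\big(\theta_k^{(i)}-\theta_k^{(1)}\big)\big(\theta_k^{(M)}-\theta_k^{(j)}\big)\le C\eta^4\log\frac{C}{\theta_0^{(j)}-\theta_0^{(i)}}.\tag{3}$$
*Hence, for every $\varepsilon>0$, eventually at most one particle is farther than $\varepsilon$ from both extreme particles. For i.i.d. order, with probability at least $1-e^{-c\eta}$, the bounds hold for $k\le e^{c\eta}$.*

### 4.2 Collapse onto a sphere

**Theorem 6.** *Let $d\ge1$, $\pi=\mathcal N(0,I)$ and $G_q(\theta)=\theta+\zeta_q$, with $\frac1n\sum_q\zeta_q\zeta_q^\top=\sigma^2I$ and $\sigma>0$. Fix $0<h\le1$ and use i.i.d. order. Start in the ball of radius $R_0$, with empirical covariance $I$. Put $k_*=\lfloor\eta^{21/5}\rfloor$. For $\eta\ge\eta_0$, the following hold with probability at least $1-e^{-c\sqrt\eta}$.*

*(a) With $Q$ ranging over polynomial maps of degree at most two,*
$$\frac1{k_*}\sum_{k<k_*}\min_Q\int\big||\theta|^2\theta-Q(\theta)\big|^2\,d\mu_k\le C\eta^{-1/5}.$$

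*(b) Let $\nu$ be an orthogonally invariant law on that ball, with covariance $I$ and $\nu(\{0\})=0$. For each $\varepsilon>0$ there is $C_{\varepsilon,\nu}$ such that, if $W_2(\mu_0,\nu)\le1/C_{\varepsilon,\nu}$ and $\eta\ge C_{\varepsilon,\nu}$, then*
$$\int\big(|\theta-\bar\theta_k|^2-d\big)^2\,d\mu_k\le\varepsilon\qquad\text{for }C_{\varepsilon,\nu}\,\eta^4\le k\le k_*,$$
*where $\bar\theta_k$ is the particle mean.*

**Remark 2.** Under $\pi$, the minimum in (a) is a positive constant and the integral in (b) equals $2d$. In both theorems the particle variance stays of order one. The expected particle distance used by Zhang et al. (2020) therefore does not detect this collapse.

### 4.3 Injected noise restores a polynomial rate

**Theorem 7.** *Under Assumptions 1.1 and 3.1, there is $\beta_0>0$ such that for each $\beta\le\beta_0$ there are $c,C,h_0>0$ with the following property. Run (2) with $h\le h_0$, with any of the three orders, from particles with $\int|\theta|^2d\mu_0\le R_0^2$. For all $k$ and $M$,*
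$$\mathbb E\,W_1(\mu_k,\pi)\le C\big(e^{-chk}+\sqrt h+M^{-1/2}\big)+\mathbb E\,W_1(\hat\pi_M,\pi),$$
*where $\hat\pi_M$ is the empirical measure of $M$ independent samples from $\pi$. The constants can be chosen uniformly over $\eta\ge1$.*

**Remark 3.** On the line the last term is $O(M^{-1/2})$. So SPOS reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ particles and $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations. By Theorem 2, a run of SVGD that comes to rest at that accuracy needs $h\le e^{-c/\varepsilon}$, for every $M$. Its steps have size $O(h)$, so from a fixed inaccurate initialization it needs at least $ce^{c/\varepsilon}$ iterations.

## 5 Conclusion

Shared minibatches limit what SVGD can represent at rest. On the line the limit is logarithmic in the step size and independent of the number of particles. Injected noise removes it. Three questions remain open: whether the lower bounds persist for runs that never come to rest, whether Assumption 2 can be dropped, and what happens when the bandwidth shrinks with $M$.

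---

# Supplementary Material

## A Basic Lemmas

In Sections A–E, $\mu\in\mathcal P_\Lambda$, $h$ is small, and $v_k,T_k,\Psi$ are as in Section 3.1. For lower bounds on $W_1$ we may assume $W_1(\mu,\pi)\le1$, which fixes $\Lambda$.

The kernel extends to $\mathbb C^d$, with $|K(x+iy)|=e^{\delta|y|^2-\delta|x|^2}$. Hence each $v_k$ is entire. By induction on $k$, each $T_k$ moves real points by at most $Ch$, and the $\nu_k$ have bounded first moments. Differentiating under the integral gives
$$|u(z)|+\|\nabla u(z)\|\le C(1+|\operatorname{Im}z|)^3e^{\delta|\operatorname{Im}z|^2}\quad\text{for }u=v_k\text{ and for }u=\frac{v_k-v[G_k,\mu]}h.\tag{4}$$
For the second choice we used that $\nu_{k-1}$ is obtained from $\mu$ by moving each point by at most $Ch$. Dominated convergence also gives $\nabla v_k(x)\to0$ as $|x|\to\infty$ in $\mathbb R^d$.

**Lemma 8.** *There is $c_0>0$ such that $\max_k\sup_{x\in\mathbb R^d,\,|x|\le1}|\operatorname{div}v_k(x)|\ge c_0$ for all small $h$ and all $\mu\in\mathcal P_\Lambda$.*

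*Proof.* Otherwise take a sequence with $h\to0$ along which the maximum tends to zero, and a weak limit $\mu$ of the measures. The integrands defining $v[G_k,\cdot](x)$ and its derivatives are bounded and continuous. By (4), $\operatorname{div}v[G_k,\mu]=0$ on the unit ball for every $k$, and hence everywhere by analyticity. Since $\hat K$ has no zeros,
$$\operatorname{div}(G_k\mu+\nabla\mu)=0.$$
For a Lipschitz dissipative drift, the stationary Fokker–Planck equation has exactly one probability solution (Bogachev et al., 2015, Chapter 4). So $\mu\propto e^{-V_k}$ for every $k$, contradicting Assumption 1.3. ∎

**Lemma 9.** *Let $S_1,\dots,S_n$ be entire self-maps of $\mathbb C^d$ with $S_n\circ\dots\circ S_1=\mathrm{id}$. Suppose $J_k=\det\nabla S_k$ satisfies $|J_k(z)|\le Ce^{C|z|^2}$. If $J_k(z+te)\to1$ as $t\to+\infty$ for some $z,e\in\mathbb C^d$, then $J_k(z)=1$.*

*Proof.* Put $P=S_{k-1}\circ\dots\circ S_1$ and $Q=S_n\circ\dots\circ S_k$. Since $Q\circ P=\mathrm{id}$, the image of $P$ is open. On that image $P\circ Q=\mathrm{id}$, so this identity holds everywhere. By the chain rule, $J_k$ has no zeros. Hadamard's factorization theorem gives $J_k(z+te)=e^{p(t)}$ for a polynomial $p$. The limit at $+\infty$ forces $p$ to be constant. ∎

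## B Proof of Theorem 1

Suppose measures in $\mathcal P_\Lambda$ converge weakly. Their fields $v_1$ converge pointwise and are uniformly Lipschitz, so they converge locally uniformly. Hence the measures $\nu_1$ converge weakly. Repeating this $n$ times shows that the epoch maps converge locally uniformly. Since $|\Psi-\mathrm{id}|\le Ch$, the limit $\mu$ in the theorem has $\mathcal D(\mu)=0$. It is therefore supported on the zero set of $\Psi-\mathrm{id}$.

Suppose this map vanished identically on $\mathbb R^d$, and hence on $\mathbb C^d$. Lemma 9 with a real direction $e$ would give $\det(I+h\nabla v_k)=1$ on $\mathbb R^d$ for every $k$. Expanding the determinant gives $|\operatorname{div}v_k|\le Ch$, which contradicts Lemma 8 for small $h$. Finally, the zero set of a nonzero real-analytic map is Lebesgue null. ∎

## C A Quantitative Bound on the Epoch Map

Define
$$f=\Psi-\mathrm{id},\qquad\mathcal N(t)=\max_k\max_{z\in\mathbb C^d,\,|z|\le t}h\|\nabla v_k(z)\|,\qquad t_h=\eta\sqrt{3\ell/2}.$$

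**Lemma 10.** *Suppose that either*

*(i) $d=1$ and $\mathcal N(A_1\sqrt\ell)\ge1$ for a fixed constant $A_1$, or*

*(ii) Assumption 2 holds and $\mathcal N(t_h)\ge1$.*

*Then, for small $h$, there are $\rho\in[c\sqrt\ell,C\sqrt\ell]$ and $z_1\in\mathbb C^d$ with*
$$|z_1|\le(1-c/\ell)\rho,\qquad c\ell^{-1/2}\le|f(z_1)|\le m_f:=\max_{|z|\le\rho}|f(z)|\le C\ell^{-1/2}.\tag{5}$$

*Proof.* **Growth.** Let $r$ be the least radius with $\mathcal N(r)=1$, and put $s=r/\ell$. By (4), $\mathcal N(t)\le Che^{2\delta t^2}$. Therefore $c\sqrt\ell\le r\le C\sqrt\ell$. Also $\mathcal N(2r)\le h^{-C}$, and $\mathcal N(\gamma r)\le h^{1/2}$ for a small constant $\gamma$.

By the three-circles theorem on complex lines through the origin, $\log\mathcal N(t)$ is convex in $\log t$. Comparing with the chords over $[\gamma r,r]$ and $[r,2r]$, and using monotonicity below $\gamma r$, we get
$$\mathcal N(r+ts)\le\varphi(t):=\max(e^{ct},e^{Ct}),\qquad|t|\le\ell.$$
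Integration along rays gives $h|v_k(z)|\le Ch+Cs\varphi(t)$ for $|z|\le r+ts$. Thus $T_k$ maps the ball of radius $r+ts$ into that of radius $r+(t+1+C\varphi(t))s$. Applying this $n$ times shows that $|f|\le Cs$ on the ball of radius $\rho:=r+2s$.

**Rescaling.** Choose $j$ and $z_0$ with $|z_0|=r$ and $h\|\nabla v_j(z_0)\|=1$. It remains to prove
$$\max_{|w|\le1}|f(z_0+sw)|\ge cs.$$
Suppose instead that this maximum is $o(s)$ along a sequence of measures and step sizes $h\to0$. By Montel's theorem we may assume that $j$ is fixed, that $z_0/r\to e$, and that
$$(h/s)\,v_k(z_0+sw)\to\psi_k(w)$$
locally uniformly on $\mathbb C^d$. Since $|z_0+sw|=r+s(\operatorname{Re}\langle w,e\rangle+o(1))$, the limits satisfy
$$|\psi_k(w)|+\|\nabla\psi_k(w)\|\le C\varphi(\operatorname{Re}\langle w,e\rangle),\qquad\|\nabla\psi_j(0)\|=1.\tag{6}$$
The maps $\mathrm{id}+\psi_k$ compose to the identity on the unit ball, and hence everywhere. Lemma 9 in the direction $-e$ gives
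$$\det(I+\nabla\psi_k)\equiv1\quad\text{for every }k.$$
In case (i) this says $\psi_j'\equiv0$, contradicting (6).

**Case (ii).** Here $v[G_k,\mu]=v[F,\mu]-\zeta_k\,K*\mu$ and $\sum_k\zeta_k=0$. On $|z|\le t_h+1$, (4) gives
$$(h/s)|v_k-v[G_k,\mu]|\le h^{1/2-o(1)}.$$
Hence $\psi_k=\psi-\zeta_k\chi$, with $\psi$ an entire map and $\chi$ an entire scalar function. The rank-one determinant formula gives
$$1=\det(I+\nabla\psi)-\nabla\chi^\top\operatorname{adj}(I+\nabla\psi)\,\zeta_k.$$
Averaging over $k$ shows $\det(I+\nabla\psi)=1$. The $\zeta_k$ span, so $\nabla\chi=0$, and (6) then gives $\chi=0$.

Thus the $n$-th iterate of $\mathrm{id}+\psi$ is the identity. If $\operatorname{Re}\langle w,e\rangle$ is sufficiently negative, then by (6) the orbit $w=w_0,w_1,\dots,w_n$ stays in a half-space where $\|\nabla\psi\|\le\epsilon$, with $\epsilon$ as small as we like. There $|\psi(w_{k+1})-\psi(w_k)|\le\epsilon|\psi(w_k)|$. Consequently
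$$0=\sum_{k<n}\psi(w_k)=n\psi(w)+O(\epsilon|\psi(w)|),$$
so $\psi(w)=0$. By analyticity $\psi\equiv0$, again contradicting (6). ∎

## D Proofs of Theorem 2 and Proposition 3

Let $d=1$, $\mathcal D(\mu)\le h^2$ and $\bar v=v[F,\mu]$. By (4), $f=nh\bar v+O(h^2)$ uniformly on $\mathbb R$. Hence $\int|\bar v|\,d\mu\le Ch$.

**Step 1: tails.** We have
$$-\bar v(x)=\int K(x-y)\big[F(y)-2\delta(x-y)\big]\,\mu(dy).$$
Fix $\gamma>0$ with $m(1-\gamma)>4\delta\gamma$, and let $x$ be large and positive. For $y\ge(1-\gamma)x$, the bracket is at least $1$ by Assumption 1.2. For $y<(1-\gamma)x$, the integrand is at least $-Ce^{-cx^2}$. Therefore
$$\mu([x-1,x+1])\le C|\bar v(x)|+Ce^{-cx^2}.$$
Integrate over $x\in[j,j+1]$ against $\mu$, and argue symmetrically on the negative axis. This gives
$$\mu([j,j+1])\le C\big(\sqrt h+e^{-cj^2}\big),\qquad j\in\mathbb Z.\tag{7}$$
By (4) and (7), $|v_k'(x)|\le C\big((1+|x|)\sqrt h+e^{-cx^2}\big)$. In particular, there is $\alpha\in(0,1)$ such that $|v_k'|\le Ch^\alpha$ on the real set $\sqrt\ell\le|x|\le\ell$.

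**Step 2: the hypothesis of Lemma 10.** Consider the disk $|z|<A_1\sqrt\ell$, slit along the two real rays $|x|\ge\sqrt\ell$. By Beurling's estimate, the harmonic measure of the circle seen from $[-1,1]$ is $O(A_1^{-1/2})$. Choose $A_1$ so that it is at most $\alpha/4$.

If $\mathcal N(A_1\sqrt\ell)<1$, then $|v_k'|\le1/h$ on the circle and $|v_k'|\le Ch^\alpha$ on the slits. Subharmonicity gives $\log|v_k'|\le C-\alpha\ell/2$ on $[-1,1]$ for every $k$. This contradicts Lemma 8. So (5) holds.

**Step 3: zeros.** Let $g$ be the Green function of the disk $|z|<\rho$. The Poisson–Jensen formula gives
$$\log\frac{m_f}{|f(z)|}=H(z)+\sum_ag(z,a),$$
where $H\ge0$ is harmonic and $a$ runs over the zeros of $f$ in the disk, with multiplicity. At $z_1$ the left side is at most $C$.

Harnack's inequality gives $H\le C\ell$ on $|z|\le\rho/4$. Also
$$g(z_1,a)\ge\tfrac18(1-|a|/\rho)(1-|z_1|/\rho),$$
so $\sum_a(1-|a|/\rho)\le C\ell$. In particular, at most $C\ell$ zeros have $|a|\le\rho/2$. Let $Z$ consist of their real parts together with $0$.

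Take a real $x$ with $|x|\le\rho/4$. The zeros with $|a|>\rho/2$ satisfy $g(x,a)\le C(1-|a|/\rho)$. The others satisfy $g(x,a)\le\log(2\rho/\operatorname{dist}(x,Z))$. Summing, and using $m_f\ge c\ell^{-1/2}$, we obtain
$$\operatorname{dist}(x,Z)\le C\sqrt\ell\,|f(x)|^{c/\ell}\quad(|x|\le\rho/4),\qquad|Z|\le C\ell.\tag{8}$$

**Step 4: conclusion.** The function $x\mapsto\operatorname{dist}(x,Z\cup\{|y|\ge1\})$ is 1-Lipschitz. Its integral under $\pi$ is at least $c/\ell$, because $\pi$ has a positive continuous density. By (8) and Jensen's inequality, its integral under $\mu$ is at most
$$C\sqrt\ell\,\mathcal D(\mu)^{c/\ell}\le C\ell^{1/2-cA}.$$
Taking $A$ large proves (a).

If $\mathcal D(\mu)=0$, then (8) places all the mass of $[-\rho/4,\rho/4]$ on $Z$. The remaining mass is at most $Ch^c$, by (7) for $|j|\le h^{-1/4}$ and Markov's inequality beyond. This proves (b). ∎

**Proof of Proposition 3.** The upper bound $C\ell$ follows from Theorem 2(b) and the Cauchy–Schwarz inequality.

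On the support of $\mu$ we have $|\bar v|\le Ch$. Since $\Psi'=1+nh\bar v'+O(h^2)$, also $\bar v'\le Ch$ there. With $\jmath=F\mu+\mu'$, this gives
$$\mathrm{KSD}^2(\mu)=\frac1{2\pi}\int\hat K\,|\hat\jmath|^2\,d\omega=\int(\bar v'-F\bar v)\,d\mu\le Ch.$$
For $|\omega|\le\Omega:=\sqrt{2\ell}/\eta$ we have $\hat K\ge c\sqrt h$, so $\int_{-\Omega}^\Omega|\hat\jmath|^2\le C$. Since $|\hat\mu|\le\min\{1,(C+|\hat\jmath|)/|\omega|\}$, it follows that $\int_{-\Omega}^\Omega|\hat\mu|^2\le C$. Positivity of the Fejér kernel now gives
$$\sum_x\mu(\{x\})^2\le\frac1\Omega\int_{-\Omega}^\Omega\Big(1-\frac{|\omega|}\Omega\Big)|\hat\mu|^2\,d\omega\le\frac C\Omega.\qquad∎$$

## E Proof of Theorem 4

Let $\omega$ attain the maximum defining $\varrho(h)$, and put $I_\mu=\int K(\theta)e^{i\omega\cdot\theta}d\mu$. The integrand is $C\sqrt\ell$-Lipschitz. So if $|I_\mu|<h^{1/3}$, then $W_1(\mu,\pi)\ge c(\varrho(h)-h^{1/3})/\sqrt\ell$.

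Suppose that $|I_\mu|\ge h^{1/3}$. The vector $y=\omega/(2\delta)$ has $|y|=t_h$, and
$$|K*\mu(iy)|=e^{\delta|y|^2}|I_\mu|\ge h^{-7/6}.$$
Since $|K*\mu(0)|\le1$, we get $h\max_{|z|\le t_h}|\nabla(K*\mu)|\ge h^{-1/6+o(1)}$. Choose $j,k$ with $\zeta_j\ne\zeta_k$. On this ball, (4) gives
$$h\nabla(v_j-v_k)=-(\zeta_j-\zeta_k)\,h\nabla(K*\mu)^\top+o(1).$$
Hence $\mathcal N(t_h)\ge1$, and (5) holds.

By (5) and the three-circles theorem, $\max_{|z|\le1}|f|\ge\ell^{-C_1\ell}$ for some $C_1$. Let $P$ be the Taylor polynomial of $f$ of degree $p=\lceil5C_1\ell\rceil$. Since $\rho\ge c\sqrt\ell$, Cauchy's estimates give $|f-P|\le\ell^{-p/3}$ on $|z|\le\sqrt d$.

Bernstein's growth inequality, applied in each variable, gives $\max_{|z|\le1}|P|\le C^pX$, where $X=\max_{[-1,1]^d}|P|$. Therefore $X\ge\ell^{-p/4}$ for small $h$. Markov's polynomial inequality gives $\|\nabla P\|\le Cp^2X$ on the cube. So the cube contains a ball $B$ of radius $c\ell^{-2}$ on which
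$$|f|\ge X/2-\ell^{-p/3}\ge\ell^{-p/3}.$$
It follows that $\mu(B)\le\ell^{p/3}\mathcal D(\mu)$. Testing with $\operatorname{dist}(\cdot,B^c)$ and taking $A$ large yields $W_1(\mu,\pi)\ge c\ell^{-2d-2}$.

For the last two claims, note that $|\omega|=\sqrt{6\delta\ell}$ takes all large values as $h\to0$. If $\mathcal E(h)=O(h^\alpha)$, the Fourier transform of $K\pi$ is $O(e^{-c|\omega|^2})$, so the density of $\pi$ is entire. If $\mathcal E(h)=O(\ell^{-p})$ for every $p$, that transform is rapidly decreasing, so the density is $C^\infty$. ∎

## F Proof of Theorem 5

We stop the run when a particle first leaves $[-R,R]$, with $R$ chosen at the end. Constants in $O(\cdot)$ may depend on $R$, while $c$ and $C$ do not. None depends on $M$ or $\eta$, and $\eta$ is large in terms of $R$.

Write $\langle\cdot\rangle$ for the particle average, $\Delta$ for the increment in one step, and $G=G_{q_k}$. Let $a$ be the particle mean, $a^+=a+\Delta a$, and $y_i=\theta^{(i)}-a$. Set
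$$D=y_M-y_1,\quad s=\langle y^2\rangle,\quad g=\langle G\rangle,\quad\lambda=1-\langle Gy\rangle,\quad g_2=\langle Gy^2\rangle.$$

**Step 1: expansion.** Expanding $K$ in powers of $\delta$ gives
$$v(a+y)=-g+\delta\big(gy^2+2\lambda y+g_2\big)-\delta^2\big(\tfrac12gy^4+2\lambda y^3+3g_2y^2+\text{affine}\big)+O(\delta^3).\tag{9}$$
The remainder is bounded in $C^3([y_1,y_M])$. Since $hv'=O(\delta)$, the order of the particles is preserved. Moreover,
$$\Delta a=-hg+h\delta(gs+g_2)+O(\delta^2),\qquad\Delta y=h\delta\big[g(y^2-s)+2\lambda y\big]+O(\delta^2).\tag{10}$$

**Step 2: variance and mean.** By (10),
$$\Delta\big(s+2\delta a\langle y^3\rangle\big)=4h\delta\lambda s+O(\delta^2).$$
Since $1-Ls\le\lambda\le1-ms$, this keeps $c\le s\le C$. Next, $|g-G(a)|\le L\sqrt s$ gives $|a^+|\le(1-hm)|a|+Ch$. Hence $|a|,|g|,|\lambda|\le C$.

**Step 3: the noise persists.** Consider an epoch that uses every batch, and let $S$ be the sum of $|g|$ over it. Each particle moves by at most $hS+O(\delta)$ during the epoch. As $hL\le1$, the measure $\mu$ at its start satisfies $\max_q|\int G_qd\mu|\le2S+O(\delta)$. Assumption 3.2 gives $S\ge c$.

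Call $\lfloor\eta\rfloor$ consecutive steps a *block*. For cyclic or reshuffled order, every block contains at least $c\eta$ such epochs. For i.i.d. order, Hoeffding's inequality and a union bound give the same for all blocks up to time $e^{c\eta}$, with probability at least $1-e^{-c\eta}$. Thus
$$\sum_{\text{block}}g^2\ge c\eta.\tag{11}$$

**Step 4: a monotone cross-ratio.** In one step, the logarithm of the distance between $y$ and $y'$ changes by
$$\Gamma(y,y')=\log\Big(1+h\,\frac{v(a+y)-v(a+y')}{y-y'}\Big).$$
By (9),
$$\Gamma=h\delta\big[g(y+y')+2\lambda\big]+O(\delta^2),\qquad\partial_y\partial_{y'}\Gamma=-\delta^2\big[hg(y+y')+2h\lambda+h^2g^2\big]+O(\delta^3).$$
For $i<j$ put $u=(y_i-y_1)(y_M-y_j)$, $\bar y=\frac12(y_1+y_i+y_j+y_M)$, and
$$\chi=\log\frac{(y_j-y_1)(y_M-y_i)}{(y_j-y_i)D}=\log\Big(1+\frac u{(y_j-y_i)D}\Big)\ge0.$$
The increment $\Delta\chi$ is the integral of $\partial_y\partial_{y'}\Gamma$ over $[y_1,y_i]\times[y_j,y_M]$. Hence
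$$\Delta\chi=-\delta^2u\big[hg\bar y+2h\lambda+h^2g^2+O(\delta)\big],\qquad\Delta u=2\delta u\big[hg\bar y+2h\lambda+O(\delta)\big].$$
The terms without a sign cancel in the combination
$$\Delta\big(\chi+\tfrac\delta2u\big)=-\delta^2u\big[h^2g^2+O(\delta)\big].\tag{12}$$
Within a block, $u$ changes by a factor $1+O(1/\eta)$. So (11) and (12) give
$$\chi_k\le\chi_0+1,\qquad\sum_ku_k\le C\eta^4(1+\chi_0).\tag{13}$$
This is (3) up to the stopping time. It remains to bound $D$ independently of $R$.

**Step 5: one tail is short.** Take $i=\lceil p_0M\rceil$ and $j=M+1-i$, with $p_0>0$ small in terms of $R_0$. The initial variance bound gives $y_j-y_i\ge c$ at time $0$. Hence $\chi\le C$ at all times, by (13). Chebyshev's inequality gives $|y_i|,|y_j|\le\sqrt{s/p_0}\le C$. Therefore $u\le CD$, while the two factors of $u$ sum to at least $D-C$. It follows that
$$\min(|y_1|,y_M)\le C_1\tag{14}$$
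for a constant $C_1$ independent of $R$.

**Step 6: the other tail is short.** For an interior particle $y$, let $\psi=\log\frac{y-y_1}{y_M-y}$ and $S_3=y_1+y+y_M$. By (9), $\Delta\psi=\Gamma(y_1,y)-\Gamma(y,y_M)$ equals
$$-h\delta gD+\delta^2D\Big[\tfrac12hgQ+2h\lambda S_3+3hg_2+h^2g^2\Big(y+\frac{y_1+y_M}2\Big)+2h^2g\lambda\Big]+O(\delta^3),$$
where $Q$ is a quadratic polynomial in $(y_1,y,y_M)$.

Write $\simeq$ for equality up to $O(\delta^3)$ and increments of quantities of size $O(\delta)$. Equation (10) gives two rules.

- If $\phi=O(1)$ and $\Delta\phi=O(\delta)$, then $\delta^2g\phi\simeq0$ and $\delta^2\phi\,\Delta(a^2)\simeq0$. For the first relation, use $hg=-\Delta a+O(\delta)$.
- If $\phi$ is a homogeneous polynomial of degree $p\ge1$ in $(y_1,y,y_M)$, then $2ph\delta^2\lambda\phi\simeq\delta\Delta\phi\simeq0$.

These rules remove the terms $gQD$ and $\lambda S_3D$. Using $-a^+hg=\frac12\Delta(a^2)+\frac12h^2g^2+O(\delta)$, they also give
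$$-h\delta gD\simeq-\delta a^+\Delta D-h\delta^2Dg_2\simeq\delta^2D\Big[h^2g^2\frac{y_1+y_M}2-2h\lambda a^+-hg_2\Big].$$
Altogether,
$$\Delta\psi\simeq\delta^2D\big[h^2g^2S_3+2hg_2+2h\lambda(hg-a^+)\big].\tag{15}$$

Consider a maximal time interval on which $y_M\ge R_1$, where $R_1>\max(2C_1,2R_0)$. By (14), $|y_1|\le C_1$ there. Hence $S_3\ge R_1-2C_1$ and $g_2\ge sG(a+y_1)\ge-C$. By (11), we can fix $R_1$ independently of $R$ so that the right side of (15) sums to at least $\delta^2\eta$ over each block. So no $\psi$ falls more than $1$ below its value at the start of the interval.

Consequently no ratio $(y-y_1)/D$ drops by more than a factor $e$ from its starting value. Neither does their average $|y_1|/D$. At the start of the interval, $y_M\le R_1+1$ and $|y_1|y_M\ge s\ge c$, so $|y_1|/D\ge c$. Since $|y_1|\le C_1$, we obtain $D\le C$ throughout the interval. The left tail is handled by reflection.

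All particles therefore lie in $[-C,C]$ up to and including the stopping time. Taking $R>C$ shows that the run is never stopped. ∎

## G Proof of Theorem 6

Keep the notation $a$, $a^+$, $y$, $\langle\cdot\rangle$, and let
$$g=a+\zeta_{q_k},\quad\Sigma=\langle yy^\top\rangle,\quad s=\operatorname{tr}\Sigma,\quad M_3=\langle y^{\otimes3}\rangle,\quad m_3=\langle|y|^2y\rangle,\quad P=\langle|y|^2yy^\top\rangle.$$
Stop the run when $\max_i|\theta^{(i)}|>R$ or $\|I-\Sigma\|>R\delta$. The conventions for $O(\cdot)$ and $C$ are those of Section F.

**Step 1: a change of variable.** Expanding the kernel gives
$$\begin{aligned}v(a+y)={}&-g+\delta\big[g(|y|^2+s)+2(I-\Sigma)y+m_3\big]\\&+\delta^2\big[-\tfrac12g\langle|y-y'|^4\rangle-2M_3(y,y)-|y|^2m_3+2(P-(d+2)I)y+\text{const}\big]+O(\delta^3),\end{aligned}$$
where the inner average is over $y'$. In particular, $\Delta a=-hg+h\delta(2dg+m_3)+O(\delta^2)$.

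Put $z=y+\delta a(|y|^2-s)$. Then $\langle z\rangle=0$, and
$$\Sigma_z:=\langle zz^\top\rangle=\Sigma+\delta(am_3^\top+m_3a^\top)+O(\delta^2).$$
From now on $M_3$ and $P$ denote moments of $z$. Let $B=\delta^{-1}(I-\Sigma_z)+P-(d+2)I$. Using
$$\Delta(|y|^2-s)=2h\delta\,g\cdot\big[y(|y|^2-s)-m_3\big]+O(\delta^2),$$
we find that the terms of order $\delta$ and the term $|y|^2m_3$ cancel in $\Delta z$. What remains is
$$\Delta z=h\delta^2\big[2Bz-2M_3(z,z)+2(|z|^2-d)\,a^+g^\top z+\mathcal L+\text{const}\big]+O(\delta^3).\tag{16}$$
Here $\mathcal L$ is linear in $(a,g)$, with coefficients polynomial in $z$ and its moments.

**Step 2: averaging.** Up to a uniform error $O(\delta)$, the mean follows $a^+=(1-h)a-h\zeta_{q_k}$. Thus $|a|\le C$. In the stationary state of this recursion, $a$ and $g$ have mean zero, and
$$\mathbb E\,a^+g^\top=-\frac\tau2I,\qquad\tau=\frac{2h\sigma^2}{2-h}.$$
Given the past, the expected block averages of $a$, $g$ and $a^+g^\top$ for this recursion are within $C/\eta$ of their stationary values. Changing one batch changes these averages by at most $C/\eta$. By McDiarmid's inequality, with probability at least $1-e^{-c\sqrt\eta}$ they are within $C\eta^{-1/4}$ of the stationary values on every block before $k_*$.

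During a block, $z$ and $B$ change by $O(1/\eta)$. Let $\Delta$ now denote the increment over a block, and put $t=h\delta^2\lfloor\eta\rfloor$. Then (16) gives
$$\Delta z=t\big[2Bz+w_0(z)+O(\eta^{-1/4})\big],\qquad w_0(z)=-2M_3(z,z)-\tau(|z|^2-d)z+\text{const},$$
with the constant chosen so that $\langle w_0\rangle=0$.

Let $B_*=-\frac14\langle zw_0^\top+w_0z^\top\rangle$. Computing $\Delta\Sigma_z$ gives
$$\Delta B=-\frac{4t}\delta\big(B-B_*+O(\eta^{-1/4})\big),\qquad\Delta B_*=O(t).$$
Initially $\|B-B_*\|\le C$. So after $j$ blocks, $\|B-B_*\|\le Ce^{-4jt/\delta}+O(\eta^{-1/4})$. With $w=w_0+2B_*z$, we obtain
$$\Delta z=t\big[w(z)+O(e^{-4jt/\delta}+\eta^{-1/4})\big].\tag{17}$$

**Step 3: energy.** Let
$$E=\tfrac13\|M_3\|_F^2+\tfrac\tau4\big\langle(|z|^2-d)^2\big\rangle.$$
On perturbations of mean zero, the gradient of $E$ is $-w_0$. The choice of $B_*$ gives $\langle B_*z\cdot w\rangle=O(\delta)$. Hence
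$$\Delta E=-t\langle|w|^2\rangle+t\,O(e^{-4jt/\delta}+\eta^{-1/4}).\tag{18}$$
Before $k_*$ the error terms sum to $O(\eta^{-1/20})$. So $E\le C$, and the moments of $z$ up to order four are at most $C$.

It follows that $\|B\|\le C$, which gives $\|I-\Sigma\|\le C\delta$. It also follows that $z\cdot w(z)\le-\tau|z|^4+C(1+|z|^3)$, which with (17) gives $\max|z|\le C$. For large $R$ the run is therefore not stopped.

Summing (18) bounds the time average of $\langle|w|^2\rangle$ by $C\eta^{-1/5}$. Since $z=\theta-a+O(\delta)$ and the cubic part of $w$ is $-\tau|z|^2z$, this proves (a).

**Step 4: the sphere.** Consider the mean-field equation $\dot z=w(z)$ started from $\nu$. By symmetry $M_3=0$, and $\langle|z|^2\rangle=d$ is preserved. So $u=|z|^2$ solves
$$\dot u=-2\tau(u-\lambda)u,\qquad\lambda=\langle u^2\rangle/d\in[d,\ \sup u].$$
Thus $u\le R_0^2$ at all times. Moreover $\frac{d}{dt}(1/u)=2\tau(1-\lambda/u)$. The difference of $1/u$ between two trajectories therefore decays at rate at least $2\tau d$. By dominated convergence, $E\to0$ along this solution.

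On bounded sets, $w$ is Lipschitz in $z$ and in the law of $z$ for $W_2$. Gronwall's inequality and (17) show that the particles follow this solution over any fixed time interval, with error tending to zero as $W_2(\mu_0,\nu)\to0$ and $\eta\to\infty$. So $E\le\tau\varepsilon/8$ after at most $C_{\varepsilon,\nu}\eta^4$ iterations. By (18), it then increases by at most $O(\eta^{-1/20})$ before $k_*$. This proves (b). ∎

## H Proof of Theorem 7

On $(\mathbb R^d)^M$ use the norm $\|X\|^2=\frac1M\sum_i|X_i|^2$. Let $b_q(X)$ be the drift in (2), let $\mathbf v_q(X)$ be its SVGD part, and put $\bar b=\frac1n\sum_qb_q$ and $s_\pi=\int|\theta|^2d\pi$. We have
$$|K(X_i-X_j)G_q(X_j)-K(Y_i-Y_j)G_q(Y_j)|\le L|X_j-Y_j|+|G_q(Y_j)|\min\{1,\,C|X_i-Y_i|+C|X_j-Y_j|\}.$$
This gives $\|b_q(X)-b_q(Y)\|\le C(1+\|Y\|)\|X-Y\|$. Separating the cases $\|Y\|^2\le s_\pi+1$ and $\|Y\|^2>s_\pi+1$, it also gives
$$\|\mathbf v_q(X)-\mathbf v_q(Y)\|\le C_0\|X-Y\|+r(Y),\qquad r(Y)=C_0\big|\|Y\|^2-s_\pi\big|,$$
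with $C_0$ independent of $\beta$. For $\beta\le\beta_0:=m/(4C_0)$ and small $h$, Assumption 3.1 yields
$$\|X-Y+h(b_q(X)-b_q(Y))\|\le(1-ch)\|X-Y\|+h\,r(Y).\tag{19}$$

Let $Y_k$ consist of $M$ independent stationary solutions of $dY=-\beta^{-1}F(Y)\,dt+\sqrt{2\beta^{-1}}\,dW$ at time $kh$, driven by the noise of (2). Stein's identity $v[F,\pi]=0$ and independence show that the full-batch SVGD drift at $Y_k$ has mean square $O(1/M)$. Hence
$$Y_{k+1}=Y_k+h\bar b(Y_k)+\sqrt{2h\beta^{-1}}\,\xi_k+he_k,\qquad\mathbb E\|e_k\|^2\le C(h+1/M).$$

Define $Z_0=0$ and $Z_{k+1}=(1-h)Z_k+h(b_{q_k}-\bar b)(Y_k)$. We claim that $\mathbb E\|Z_k\|^4\le Ch^2$. For i.i.d. order this is Burkholder's inequality. For the other two orders, $\sum_q(b_q-\bar b)=0$, so each complete epoch contributes $O(h^{3/2})$ in $L^4$. These contributions are summed with geometric weights of total $O(1/h)$, and the unfinished epoch contributes $O(h)$.

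Thus $\tilde Y_k=Y_k+Z_k$ satisfies (2) up to an error $h\tilde e_k$, and
$$\mathbb E\|\tilde e_k\|^2+\mathbb E\,r(\tilde Y_k)^2\le C(h+1/M).$$
Apply (19) to $\theta_k$ and $\tilde Y_k$, take $L^2$ norms, and iterate. This gives
$$\big(\mathbb E\|\theta_k-Y_k\|^2\big)^{1/2}\le C\big(e^{-chk}+\sqrt h+M^{-1/2}\big).$$
The triangle inequality for $W_1$ completes the proof. The bandwidth enters only through bounds on $\nabla K$ and $\nabla^2K$, which are uniform for $\eta\ge1$. ∎

## I Comparison with Related Work

**The pitfall of Zhang et al. (2020).** That paper suggested studying collapse, wide kernels and the usefulness of extra particles. Its collapse proof and its particle equations for SPOS use $+\nabla K(\theta^{(i)}-\theta^{(j)})$, which is attractive. We use the repulsive sign of Liu and Wang (2016), for which $v[F,\pi]=0$. With this sign a one-point configuration is unstable, since small differences are multiplied by $1+2h/\eta^2$ at each step. Theorem 7 uses the standard synchronous coupling in their small-$\beta$ regime. It is included only to complete the comparison.

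**Other results on SVGD.** Liu and Wang (2018) study fixed points with exact gradients. Ba et al. (2022) study loss of variance when the dimension is large relative to $M$. Our collapse occurs in fixed dimension and for every $M$. Gorham et al. (2020) prove convergence guarantees when each particle draws its own minibatch, so that the noise averages out as $M\to\infty$. Our results concern a shared minibatch.

**Noise-induced merging.** Volume contraction in random flows is classical (Baxendale, 1989). Chen et al. (2023) show that sufficiently strong gradient noise makes sets of identical neurons locally attractive. Theorems 1, 2 and 4 have a different mechanism and need no lower bound on the strength of the noise.

**Techniques.** Deducing discreteness from analyticity goes back at least to Smith (1971). Polyanskiy and Wu (2020) obtain a logarithmic number of atoms by counting complex zeros. The rescaling in Lemma 10 follows the idea of Wiman–Valiron theory (Hayman, 1974). Cross-ratio estimates are standard for maps with negative Schwarzian derivative (de Melo and van Strien, 1993). The steps specific to this paper are the quantitative obstruction to SVGD updates composing to the identity (Lemma 10), the cancellation (12), and the averaged dynamics (17).
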